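\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Multi-View Learning of Halfspaces in Polynomial Time\\ with Arbitrarily Dependent Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled data with two views rule out every pair of classifiers that often disagree. We show that for halfspaces with Gaussian views this information can be extracted efficiently, whatever the dependence between the views. If $N$ essentially different pairs survive the unlabeled data, then $O(\log N)$ labels give any fixed accuracy. The time is polynomial in the dimension for noise-free labels, and polynomial in the dimension and $N$ for arbitrary labels. Under $\alpha$-expansion, required of halfspaces only, we obtain excess error $4\mu/\alpha+\epsilon$ in time $d^{C}\mathrm{poly}(1/\epsilon)$, where $\mu$ bounds the disagreement of the two optimal classifiers. The number of labels depends on neither $\epsilon$ nor $d$, even with unbounded Tsybakov noise. Given a weak predictor, the result extends to a class of log-concave views. A statistical query lower bound shows that the exponent $C$ must grow as $\alpha$ decreases.
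\end{abstract}

\section{Introduction}
In multi-view learning \cite{BM} each instance has two descriptions, either of which suffices to predict its label. The instances on which the classifiers of the two views disagree are called \emph{contention points}, and they can be found without labels. This matters most when labels are noisy. With one view and unbounded Tsybakov noise, even an active learner needs a number of labels polynomial in $1/\epsilon$ \cite{CN,WS}. Wang and Zhou \cite{WZ} gave a bound of $\widetilde O(\log\frac1\epsilon)$ for two views that are $\alpha$-expanding with respect to the hypothesis class. Their analysis assumes a \emph{non-degradation} condition on the learner, without which their bound is $\widetilde O(\frac1\epsilon)$. It also relies on exact empirical risk minimization, which is NP-hard for halfspaces in general.

Behind this lies a question of Blum and Balcan \cite{BB07}. With unlimited time, the number of labels needed is governed by the number of hypotheses that are compatible with the unlabeled data. Can a polynomial-time learner of linear separators achieve this? The known efficient methods restrict the whole joint law of the views, through independence, weak dependence or a spectral gap. Expansion with respect to the hypothesis class implies none of these, since the views may share many nonlinear features.

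In this paper we restrict the marginal of each view and leave their joint law free. Our results are the following.

\hspace{1em}- For Gaussian views we answer the question affirmatively at every fixed accuracy. The number of labels is logarithmic in the packing number of the compatible pairs (Theorem~\ref{t:general}).

\hspace{1em}- For Gaussian views that are $\alpha$-expanding with respect to halfspaces, $O(\log\frac1\delta)$ labels suffice for every $\epsilon$ and $d$, in polynomial time (Theorem~\ref{t:gauss}). We need no initial classifier and no non-degradation condition. The labels need only be correlated with the target, and the two optimal classifiers may differ. For a class of log-concave views the same holds given a weak predictor (Theorem~\ref{t:logc}).

\hspace{1em}- No statistical query algorithm with few labels has an exponent independent of $\alpha$ (Theorem~\ref{t:sq}).

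Two ideas drive the algorithm. First, the contention points of a nested family of halfspaces reveal a new direction correlated with the target, unless the family already agrees nearly as well as the target does. Second, when this process stalls, the unknown parts of the two normals form an approximate fixed point of a known polynomial map. We locate such a fixed point by halving the dimension $O(\log d)$ times, each time with constant probability of success.

Section 2 reviews earlier work, and Sections 3 and 4 give the tools and definitions. Sections 5 and 6 treat learning without and with expansion. Section 7 proves the lower bound and Section 8 concludes.

\section{Related Work}
For halfspaces with one log-concave view and Tsybakov exponent $\lambda$, Balcan and Long \cite{BL} obtained about $d\epsilon^{-2/(1+\lambda)}$ labels, without a polynomial bound on the time. Diakonikolas et al.\ \cite{DKKTZ} gave the first polynomial-time learner. Zhang and Li \cite{ZL} reached about $d\epsilon^{-2/(\lambda-1)}$ labels efficiently for $\lambda>1$, and Li and Zhang \cite{LZ} reached about $d\epsilon^{-(8+2\lambda)/(2\lambda-1)}$ for $\lambda>1/2$.

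For two views, Blum and Mitchell \cite{BM} assumed independence given the label and a weak initial predictor. Balcan and Blum \cite{BB10} bounded label complexity through compatible hypotheses, and learned halfspaces efficiently from one label under conditional independence. The closest algorithmic result is due to Blum and Mansour \cite{BMan}. They relaxed independence to weak dependence, for noise-free homogeneous halfspaces with an inverse-polynomial margin and centered data. Their marginals are more general than ours, and their dependence is much more restricted.

Expansion was introduced by Balcan et al.\ \cite{BBY}, for learners that are never confident but wrong. Later analyses under expansion \cite{WSCM,LSV} bound the error of a classifier that optimizes a suitable objective, and do not address how to find it. Spectral methods \cite{HWGM} need a gap that holds for all functions of a view. Canonical correlation analysis \cite{KF} is efficient, but it is blind to the target on the distributions of Section 7. Polynomial approximation turns our problem into a search for a rank-one tensor. Even for a rank-one matrix in a subspace, the general method of \cite{BKS} takes time exponential in about $\sqrt d$.

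We use several known techniques. Localization to a slab comes from margin-based learning \cite{BL,ABL}, and Daniely \cite{Dan} combined it with polynomial approximation. Extracting a small subspace from moment tensors follows \cite{DKKTZ,DKKTZ2}. The argument of Section 5.1 is in the spirit of the agreement theorems of Aumann and Aaronson \cite{Aum,Aar}. Random contraction is a standard device in tensor decomposition, see \cite{MSS}. Our lower bound uses the hidden-direction method \cite{FGRVX,DKS}.

\section{Preliminaries}
Let $\mathcal D$ be a distribution of $(x_1,x_2,y)$ on $\R^d\times\R^d\times\{0,1\}$, with $d\ge2$. A classifier of view $v$ is a set $S_v\subseteq\R^d$, which we identify with the event $x_v\in S_v$. Its error rate is $R(S_v)$. As in \cite{WZ}, we write $\Delta$ for symmetric difference within a view, and call $\Pr(S_1\oplus S_2)$ the \emph{contention} of a pair. The targets are halfspaces
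\[
S_v^*=\{w_v\cdot x_v\ge t_v\},\qquad |w_v|=1,\qquad F_v=\I(x_v\in S_v^*).
\]
Clearly $R(S_v)\le R(S_v^*)+\Pr(S_v\Delta S_v^*)$. Among hypotheses we also count $\emptyset$ and $\R^d$ as halfspaces. The \emph{parameter distance} of two halfspaces with unit normals is $|w-w'|+|t-t'|$. A set is \emph{$b$-balanced} if its probability lies in $[b,1-b]$.

We write $\Pi_U$ for orthogonal projection, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants $c,C>0$ may change between lines. They, and all quantities called \emph{bounded}, depend only on the parameters fixed in the statement at hand, and never on $d$. Time counts arithmetic operations and includes drawing unlabeled examples. Expectations are estimated by medians of means, and the proofs condition on all estimates being accurate.

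A view is \emph{Gaussian} if its marginal is $N(0,I_d)$. The pair $(x_1,x_2)$ need not be jointly Gaussian. A view is \emph{$\kappa$-regular} if its marginal is isotropic log-concave and its restriction to any slab $B=\{|u\cdot x-s|\le r\}$ of positive probability, $0<r\le\infty$, satisfies
\[
\mathrm{Var}_B(f)\le\kappa\max\{1,\|\Cov_B(x)\|\}\,\E_B|\nabla f|^2
\]
for smooth $f$. By the Brascamp--Lieb inequality \cite{BrL}, this holds for every isotropic density $e^{-\psi}$ with $\nabla^2\psi\succeq I/\kappa$. In particular, Gaussian views are $1$-regular. The dimension-free inequality conjectured in \cite{KLS} makes every isotropic log-concave view $O(1)$-regular.

\begin{lemma}\label{l:plane}
Let $x$ be isotropic log-concave, and let $S=\{u\cdot x\ge s\}$ with $|u|=1$.

(a) If $S'=\{w\cdot x\ge t\}$ and $|u-w|+|s-t|\le\theta$, where $w$ need not be a unit vector, then $\Pr(S\Delta S',\ |u\cdot x-s|\ge r)\le C\theta e^{-cr/\theta}$ for all $r\ge0$.

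Suppose now that $S$ is $b$-balanced, and let the constants depend on $b$.

(b) Every $b$-balanced halfspace $S'$ has parameter distance at most $C\Pr(S\Delta S')$ from $S$.

(c) We have $|s|\le C$, and $u\cdot x$ has density at least $c$ at $s$. The slab $B=\{|u\cdot x-s|\le r\}$ satisfies $c\min(r,1)\le\Pr(B)\le Cr$ and $\|\Cov_B(x)\|\le C$. For a unit vector $q\perp u$, the density of $q\cdot x$ given $B$ is at most $Ce^{-c|z|}$ at $z$.
\end{lemma}
\begin{proof}
Project to a plane containing the directions involved. The planar density is at most $Ce^{-c|z|}$, and at least $c$ on a fixed disc about the origin \cite{LV,BL}. The event in (a) implies $r\le|u\cdot z-s|\le\theta(1+|z|)$. Its intersection with $\{n\le|z|<n+1\}$ has area $O(\theta(n+2)^2)$, and is empty unless $n+2\ge r/\theta$. Summing over $n$ gives (a).

For small $c'=c'(b)$, the set where the density is at least $c'$ is convex and bounded. It contains the fixed disc and has probability at least $1-b/2$. It therefore contains points at distance $cb$ on both sides of the boundary of $S$. By convexity it contains a disc of constant radius centered on this boundary. Inside that disc, $S\Delta S'$ has area at least a constant times the parameter distance, which is bounded. This gives (b). The same disc gives the lower bounds in (c). The other claims follow by integrating $Ce^{-c|z|}$ over $B$ and dividing by $\Pr(B)$.
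\end{proof}

The next lemma says that any event is nearly independent of all but a few directions of a view.

\begin{lemma}\label{l:few}
Fix $\kappa,b,\tau$, and let view $v$ be $\kappa$-regular. Let $B$ be $\R^d$, or a slab centered on the boundary of a $b$-balanced halfspace with normal $u$. There is a constant $\eta>0$ such that every event $E$ has a subspace $W$ of bounded dimension with
\[
|\Cov_B(\I(E),\I(q\cdot x_v\ge s))|\le\tau
\]
for all $s$ and all unit $q$ with $|\Pi_Wq|\le\eta$ (and $q\perp u$ in the case of a slab). With probability $1-\delta$, such a $W$ is computed in time $d^C\log\frac2\delta$ from samples of $(x_v,\I(E))$ conditioned on $B$.
\end{lemma}
\begin{proof}
All expectations are conditioned on $B$. The Poincar\'e constant $\kappa'$ is bounded, by Lemma~\ref{l:plane}(c). Define the symmetric Appell tensors $A_j(x)$ by
\[
e^{\xi\cdot x}/\E e^{\xi\cdot x}=\sum\nolimits_j\langle\xi^{\otimes j},A_j(x)\rangle/j!.
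\]
For $j\ge1$ we have $\E A_j=0$. For a symmetric tensor $T$ with slices $T_i$ we have $\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$. The Poincar\'e inequality and induction give $\E\langle T,A_j\rangle^2\le\kappa'^j(j!)^2|T|^2$. Hence $M_j=\E[\I(E)A_j]$ satisfies $|M_j|\le\kappa'^{j/2}j!$.

Polynomials are dense in $L^1(e^{-c|z|}dz)$, and the threshold functions form a totally bounded subset of this space. By Lemma~\ref{l:plane}(c), one finite family of polynomials, of degree at most $k$ say, therefore contains for every $q,s$ a member $P$ with $\E|P(q\cdot x)-\I(q\cdot x\ge s)|\le\tau/2$. Each $\langle q^{\otimes j},A_j\rangle$ is a monic polynomial of degree $j$ in $q\cdot x$ with bounded coefficients. Expanding $P$ in this basis gives
\[
\Cov(\I(E),P(q\cdot x))=\sum\nolimits_{j=1}^kc_j\langle q^{\otimes j},M_j\rangle,\qquad |c_j|\le C .
\]
The entries of $M_j$ are fixed polynomials in moments of order at most $k$, so we can estimate $M_j$ within $\eta$ in the stated time. Flatten each estimate to a $d\times d^{j-1}$ matrix. Let $W$ be spanned by all left singular vectors with singular value above $\eta$. Then $\dim W\le C/\eta^2$, and $|\Pi_Wq|\le\eta$ implies $|\langle q^{\otimes j},M_j\rangle|\le C\eta$. A small enough $\eta$ completes the proof.
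\end{proof}

\section{Compatibility and $\alpha$-Expansion for Halfspaces}
We first measure how much the unlabeled data leave undetermined, following \cite{BB07,BB10}.

\begin{definition}\label{d:N}
$N(\beta,\epsilon)$ is the largest size of a family of pairs of halfspaces, each with contention at most $\beta$, in which any two first members satisfy $\Pr(S_1\Delta S_1')\ge\epsilon$.
\end{definition}

A learner that must tell these pairs apart needs about $\log N(\beta,\epsilon)$ labels, since a label is one bit. By the VC bound, $\log N(\beta,\epsilon)=O(d\log\frac1\epsilon)$.

Four pairs can never be excluded without labels:
\[
\mathcal T=\{(S_1^*,S_2^*),\ (\overline{S_1^*},\overline{S_2^*}),\ (\emptyset,\emptyset),\ (\R^d,\R^d)\}.
\]
Expansion says that every pair with little contention is close to one of them.

\begin{definition}\label{d:exp}
Let $0<\alpha\le1$. $\mathcal D$ is $(\alpha,\mu)$-expanding if $\Pr(S_1^*\oplus S_2^*)\le\mu$ and every pair of halfspaces satisfies
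\begin{equation}\label{e:exp}
\Pr(S_1\oplus S_2)+\mu\ \ge\ \alpha\min_{(T_1,T_2)\in\mathcal T}\ \max_v\Pr(S_v\Delta T_v).
\end{equation}
\end{definition}

The definition in \cite{WZ} has $S_1^*=S_2^*$ and compares contention with the probability that both classifiers differ from the target. It implies (\ref{e:exp}) with $\mu=0$ and constant $\alpha/(1+\alpha)$. The minimum over $\mathcal T$ is needed for halfspaces, since the other three pairs have no contention either. Expansion of all sets within each class, in the sense of \cite{BBY}, also implies (\ref{e:exp}).

The following example shows that our condition is strictly weaker. Let the class be the sign of the first coordinate of $x_1\sim N(0,I_d)$. Obtain $x_2$ by redrawing the magnitude of the first coordinate and the signs of all the others. The views share $d-1$ magnitudes, so there is no weak dependence and no spectral gap. Given the class and these magnitudes, the views are independent. The conditional contention is thus at least $\min(p,1-p)$, where $p$ is the conditional probability of $S_1$. By symmetry of the signs, in each class a halfspace $S_1$ has either $p\ge\frac14$ always or $p\le\frac34$ always. Hence (\ref{e:exp}) holds with $\alpha=\frac14$ and $\mu=0$.

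\section{Multi-view Learning without Expansion}
\begin{theorem}\label{t:general}
For all $\epsilon,\beta\in(0,\frac12)$ there are $\mu_0>0$ and $C$ such that the following holds. Let both views be Gaussian, with $\Pr(S_1^*\oplus S_2^*)\le\mu_0$, and let $N\ge N(\beta,\epsilon)$ be given. The algorithm in Table~\ref{tab:main} requests at most $C\log(2N)\log\frac2\delta$ labels. With probability at least $1-\delta$, it returns a halfspace with $R(S_1)\le R(S_1^*)+10\epsilon$. Its running time is

(a) $(dN\log\frac2\delta)^C$ for arbitrary labels;

(b) $(d\log\frac2\delta)^C$ if $y=F_1$.
\end{theorem}

In (b) we first cap $N$ at the VC bound. The proof alternates the procedures of Sections 5.1 and 5.2.

\subsection{The Situation Where Contention Points Give a New Direction}
The search in Table~\ref{tab:refine} has two modes, the second of which is used in Section 6.

In \emph{global mode} the input is two subspaces $V_1,V_2$ of bounded dimension. We set $\theta=1$ and $B_v=\R^d$. The \emph{candidates} are $\emptyset$, $\R^d$ and all halfspaces with normal in the current $V_v$.

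In \emph{local mode} the input is a scale $\theta\le\frac12$ and two $b$-balanced halfspaces $S_v^0$ with normals $u_v$. We start from $V_v=\mathrm{span}(u_v)$, and $B_v$ is the slab of half-width $\theta\sqrt m$ around the boundary of $S_v^0$. The candidates are the halfspaces with normal in the current $V_v$ and parameter distance at most $C_1\theta\log m$ from $S_v^0$, for a suitable $C_1=C_1(b)$.

In both modes, Lemma~\ref{l:plane}(a) gives a \emph{net} of candidates that approximates every candidate within probability $\xi\theta$. Its size is bounded in terms of $\dim V_v$, $m$, $\xi$ and $b$.

\begin{table}[h]
\caption{The refinement search, with parameters $m,\xi,T$}\label{tab:refine}
\centering
\begin{tabular}{p{15cm}}
\hline
\textbf{Process:} Build a tree of depth $T$ rooted at $(V_1,V_2)$. At each node, for every choice of net members $S'_{v,i}$ ($v=1,2$; $i=1,\dots,m$):\\
\quad Record the pairs $(S'_{1,i},S'_{2,i})$ and put $G'_v=\frac1m\sum_i\I(x_v\in S'_{v,i})$.\\
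\quad For each $v$, apply Lemma~\ref{l:few} on $B_v$, with accuracy $\frac12m^{-3}$, to each of the $(m+1)^2$ events that fix the value of $(G_1',G_2')$. Let $W_v$ be the sum of the resulting subspaces.\\
\quad Create the child $(V_1+W_1,V_2+W_2)$.\\
\textbf{Output:} All nodes and all recorded pairs.\\
\hline
\end{tabular}
\end{table}

For the analysis, at a node put $p_v=\Pi_{V_v}w_v$ and $q_v=w_v-p_v$. Let $s_{v,i}$ be the quantile of $q_v\cdot x_v$ given $B_v$ at level $i/(m+1)$. Replacing the unknown part of the target by these quantiles gives
\[
S_{v,i}=\{p_v\cdot x_v+s_{v,i}\ge t_v\},\qquad G_v=\tfrac1m\sum\nolimits_i\I(x_v\in S_{v,i}).
\]
Call the node \emph{stable} if, for both $v$ and every function $\psi$ with values in $[-1,1]$,
\begin{equation}\label{e:stable}
|\E[\psi(G_1,G_2)(F_v-G_v)]|\le\tau\theta .
\end{equation}
The sets $S_{v,i}$ increase with $i$. Taking $\psi=\mathrm{sign}(G_1-G_2)$ at a stable node therefore gives
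\begin{equation}\label{e:agree}
\tfrac1m\sum\nolimits_i\Pr(S_{1,i}\oplus S_{2,i})=\E|G_1-G_2|\le\Pr(S_1^*\oplus S_2^*)+2\tau\theta .
\end{equation}

\begin{lemma}\label{l:refine}
Fix $\kappa,b,\tau$ and let the views be $\kappa$-regular. In local mode, suppose that $S_v^0$ is within parameter distance $\theta$ of $S_v^*$ for both $v$. There are constants $m\ge1/\tau$, $\xi$ and $T$ such that, with probability $1-\delta$, some node is stable and records pairs with $\Pr(S'_{v,i}\Delta S_{v,i})\le\tau\theta$ for all $v,i$. The tree has bounded size, and the time is $d^C\theta^{-1}\log\frac2\delta$.
\end{lemma}
\begin{proof}
In both modes $|q_v|\le\theta$, and $|s_{v,i}|\le C|q_v|\log m$ by Lemma~\ref{l:plane}(c). In local mode we also have $q_v\perp u_v$ and $|p_v-u_v|\le\theta$. So the $S_{v,i}$ are candidates. Follow the branch that always chooses $S'_{v,i}$ within $\xi\theta$ of $S_{v,i}$. Let $\eta$ come from Lemma~\ref{l:few}, and consider one view at one node of this branch.

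\textbf{Case 1:} $|q_v|\le\xi\theta$. By Lemma~\ref{l:plane}(a), $\E|F_v-G_v|\le C\xi\theta\log m$. This gives (\ref{e:stable}) for small $\xi$.

\textbf{Case 2:} $q_v\ne0$ and $|\Pi_{W_v}q_v|\le\eta|q_v|$. Let $E$ be an event that fixes $(G_1,G_2)$. Since $\Pr(B_v)\ge c\theta$, it differs from its primed version with probability at most $Cm\xi$ given $B_v$. For small $\xi$ we thus have $|\Cov_{B_v}(\I(E),\I(q_v\cdot x_v\ge s))|\le m^{-3}$ for all $s$.

Put $s_{v,0}=-\infty$ and $s_{v,m+1}=\infty$. If $G_v=j/m$ on $E$, then on $E$
\[
\I(q_v\cdot x_v\ge s_{v,m-j+1})\le F_v\le\I(q_v\cdot x_v\ge s_{v,m-j}).
\]
Given $B_v$, the outer indicators have means $\frac j{m+1}$ and $\frac{j+1}{m+1}$, and $\frac jm$ lies between these. Hence
\[
|\E_{B_v}[\I(E)(F_v-G_v)]|\le\Pr\nolimits_{B_v}(E)/m+m^{-3}.
\]
Summing over $E$, the part of (\ref{e:stable}) inside $B_v$ is at most $5\Pr(B_v)/m\le C\theta/\sqrt m$. In local mode there is also a part outside $B_v$. Comparing $S_v^*$ and each $S_{v,i}$ with $S_v^0$ by Lemma~\ref{l:plane}(a) bounds it by $C\theta(\log m)e^{-c\sqrt m/\log m}$. So (\ref{e:stable}) holds for large $m$. We choose $m$ first and then $\xi\le\tau$.

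\textbf{Case 3:} Neither case holds. Then passing to the child multiplies $|q_v|^2$ by at most $1-\eta^2$. As $|q_v|$ never increases, this can happen at most $1+2\eta^{-2}\log\frac1\xi$ times for each view.

For $T$ larger than twice this number, some node has both views in Case 1 or 2, and is stable. Depth, dimensions and branching are all bounded. A sample conditioned on $B_v$ costs $O(1/\theta)$ unlabeled examples on average, which gives the time bound.
\end{proof}

\subsection{The Situation Where the Refinement Stalls}
A stable node need not be accurate. For example, $V_1=V_2=\{0\}$ is stable. To make progress from there we use two lemmas of linear algebra. A linear map on $(\R^d)^{\otimes k}$ is called \emph{symmetric} if it is invariant under permuting the factors.

\begin{lemma}\label{l:cover}
Fix $\tau\in(0,1)$ and $K\ge1$. Let $A$ be a symmetric map from $(\R^d)^{\otimes k}$, $k\ge2$, to a space of dimension at most $D$, with $\|A\|\le1$. In time $d^{O(k)}\mathrm{poly}(D)$ one can draw a random subspace $W\subseteq\R^d$ of dimension at most $D/K+64/\tau^2$ with the following property. If $|q|\le1$, $|r|\le1$ and $|A(q\otimes q\otimes r)|\ge\tau$, then $|\Pi_Wq|\ge\tau/12$ with probability at least $c(K,\tau)$.
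\end{lemma}
\begin{proof}
Let $\Gamma$ be the positive semidefinite matrix for which $z^\top\Gamma z$ is the squared Hilbert--Schmidt norm of $A(z\otimes\cdot)$. Then $\mathrm{tr}\,\Gamma\le D$. Let $W_0$ be spanned by its eigenvectors with eigenvalue above $2K$, so that $\dim W_0\le D/2K$.

Draw a standard Gaussian vector $g$ in the target space of $A$, and regard $M=A^*g$ as a $d\times d^{k-1}$ matrix. Put $t=\sqrt{128K}/\tau$. Let $W_1$ be spanned by the left singular vectors of $M$ with singular value above $t\tau/4$. Output $W_0+W_1$ if it meets the dimension bound, and $W_0$ otherwise.

If $|\Pi_{W_0}q|\ge\tau/4$ we are done. Otherwise $q'=q-\Pi_{W_0}q$ satisfies $q'^\top\Gamma q'\le2K$, and $a=A(q'\otimes q'\otimes r)$ has $|a|\ge\tau/2$. Write $g=g_0a/|a|+g'$ with $g'\perp a$. By the symmetry of $A$,
\[
\E|(A^*g')(q'\otimes r)|^2\le q'^\top\Gamma q'\le2K .
\]
By independence and Markov's inequality, with probability at least $\frac12(\Phi(2t)-\Phi(t))$ we have
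\[
t\le g_0\le2t,\qquad|g'|^2\le4D,\qquad|(A^*g')(q'\otimes r)|^2\le8K .
\]
On this event $|M|^2\le4t^2+4D$, so $\dim W_1\le64/\tau^2+D/2K$. Also $|M(q'\otimes r)|\le3t$, and therefore
\[
t\tau/2\le g\cdot a=q'^\top M(q'\otimes r)\le3t\,|\Pi_{W_1}q'|+t\tau/4 .
\]
Thus $|\Pi_{W_1}q'|\ge\tau/12$. Finally $|\Pi_Wq|\ge|\Pi_Wq'|$, because $W\supseteq W_0$ and $q'\perp W_0$.
\end{proof}

The correlation $\tau/12$ does not depend on the compression factor $K$. This allows us to recover the loss in correlation before compressing again.

\begin{lemma}\label{l:fixed}
For $\gamma\in(0,1)$ and $L\ge1$ there is $\tau_0>0$ such that the following holds for every fixed $k_0$. Suppose we are given symmetric maps $M_{v,k}$ with $\|M_{v,1}\|\le1-\gamma$ and $\|M_{v,k}\|\le L$ for $k\ge 2$. Suppose that unknown unit vectors $e_1,e_2\in\R^d$ satisfy
\begin{equation}\label{e:fixed}
\Big|e_v-\sum\nolimits_{k=1}^{k_0}M_{v,k}(e_{3-v}^{\otimes k})\Big|\le\tau_0\qquad(v=1,2).
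\end{equation}
Then in time $d^C$, with probability at least $d^{-C}$, one finds $v$ and a subspace $U$ of bounded dimension with $|\Pi_Ue_v|\ge\tau_0$.
\end{lemma}
\begin{proof}
Put
\[
\Lambda=12L,\quad\zeta=\frac\gamma{24\Lambda},\quad a_0=\frac{\gamma\zeta}{12\Lambda},\quad\tau_0=\frac{\gamma a_0}8,\quad K=\frac2{\zeta^2}.
\]
Each subspace $U$ below belongs to a view $v$, and we write $a(U)=|\Pi_Ue_v|$.

\emph{One step.} Let $\dim U\le D$, where $D$ is at least a large constant $D_0$. We construct subspaces $U',V,W$ of the other view, of dimensions at most $D$, $D/K$ and $D/\zeta^2$, such that with constant probability
\begin{equation}\label{e:step}
a(U)\le(1-\gamma)\,a(U')+\Lambda\,a(V)\big(a(V)+a(W)+\zeta\big)+2\tau_0 .
\end{equation}
Write $e=e_{3-v}$ and $A_k=\Pi_UM_{v,k}/L$. Take $U'=M_{v,1}^\top U$, so that $|\Pi_UM_{v,1}e|\le(1-\gamma)a(U')$. Let $\Gamma$ be the matrix of the previous proof for $A_2$. Let $W$ be spanned by its eigenvectors with eigenvalue above $\zeta^2$.

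To build $V$, start from $\{0\}$ and write $p=\Pi_Ve$ and $q=e-p$. Put $\tau'=\tau_0/(2^{k_0+1}L)$ and $n=\lceil144/\tau'^2\rceil$. As long as $|A_k(q^{\otimes j}\otimes p^{\otimes(k-j)})|\ge\tau'$ for some $2\le j\le k\le k_0$, apply Lemma~\ref{l:cover} to $A_k$ with compression factor $2nK$ and add the result to $V$. Each success lowers $|q|^2$ by at least $\tau'^2/144$, so there are at most $n$ applications. The algorithm guesses their number and the indices $k$ at random, and succeeds with constant probability. For large $D_0$ we get $\dim V\le D/K$.

Now project (\ref{e:fixed}) to $U$ and expand $e=p+q$ in the terms with $k\ge2$. The terms with at least two factors $q$ contribute at most $\tau_0$ in total. We may assume $|p|\le\frac12$, since otherwise (\ref{e:step}) is trivial. The terms without $q$ contribute at most $L\sum_{k\ge2}|p|^k\le2L|p|^2$. Those with one factor $q$ and $k\ge3$ contribute at most $L\sum_{k\ge3}k|p|^{k-1}\le8L|p|^2$. By the definition of $W$, the remaining term satisfies
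\[
2L|A_2(p\otimes q)|\le2L|p|(|\Pi_Wq|+\zeta)\le2L|p|(a(W)+|p|+\zeta).
\]
Since $|p|=a(V)$, this proves (\ref{e:step}). If $a(U)\ge a_0$, it follows that
\begin{equation}\label{e:alt}
a(U')\ge(1+\tfrac\gamma2)\,a(U)\qquad\text{or}\qquad\Lambda\,a(V)\big(a(V)+a(W)+\zeta\big)\ge\tfrac\gamma4\,a(U).
\end{equation}

\emph{Halving the dimension.} Suppose $a(U)\ge\zeta$ and $\dim U\le D$, with $D\ge KD_0$. While the first alternative of (\ref{e:alt}) holds, replace $U$ by $U'$. This happens a bounded number of times, because $a\le1$. The second alternative then gives $a(V)\ge\gamma\zeta/12\Lambda=a_0$, and we replace $U$ by $V$.

Continue with the dimension bound $D/K$ until $a(U)\ge\zeta$. Under the first alternative, move to $U'$. Under the second, if $a(V)\ge\zeta$ or $a(W)\ge\zeta$, move to that subspace and stop. Otherwise $a(V)\ge\gamma a(U)/12\Lambda\zeta=2a(U)$, and we move to $V$. After a bounded number of steps we have $a(U)\ge\zeta$ and $\dim U\le D/K\zeta^2=D/2$.

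The algorithm guesses each move and the stopping time, so a halving succeeds with constant probability. Starting from $U=\R^d$, at most $\log_2d$ halvings bring the dimension below $KD_0$.
\end{proof}

We now show that a stalled refinement produces such a fixed point. The linear part may fail to contract, but only on a subspace that yields many compatible pairs.

\begin{lemma}\label{l:stall}
For $\epsilon,\beta\in(0,\frac12)$ there are $\eta,\eta'>0$ such that the following holds for Gaussian views and $N\ge N(\beta,\epsilon)$. Let $\ell_v$ be a known affine function of $\Pi_{V_v}x_v$. Put $z_v=x_v-\Pi_{V_v}x_v$ and $g_v=\Phi(\ell_v)$. Let $f_v=\I(\ell_v+e_v\cdot z_v\ge0)$ for unknown unit vectors $e_v\perp V_v$. Suppose that
\[
\E\,g_1(1-g_1)\ge\epsilon,\qquad\E|g_1-g_2|\le\eta,\qquad\E|f_1-f_2|\le\eta .
\]
Then in time $d^C$, without labels and with probability at least $d^{-C}$, one finds $v$ and $U\subseteq V_v^\perp$ with $\dim U\le C\log(2N)$ and $|\Pi_Ue_v|\ge\eta'$.
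\end{lemma}
\begin{proof}
Put $\xi=\beta/12$, $\gamma=\xi^4/6$ and $L=3/\epsilon$. Let $\tau_0$ come from Lemma~\ref{l:fixed}, and put $\eta'=\tau_0/4$. Below, $o(1)$ denotes a term whose norm can be made arbitrarily small, uniformly in $d$, by taking $k_0$ large, $\eta$ small and the estimates accurate.

\emph{The fixed-point equations.} The function $\phi\circ\Phi^{-1}$ is concave and uniformly continuous, and it is at least $\frac12\min(g,1-g)$ at $g$. Hence $J=\E\phi(\ell_1)\ge\epsilon/2$, and $\phi(\ell_1)-\phi(\ell_2)=o(1)$ in $L^2$. Put $\omega=\phi(\ell_1)/J$ and $\Sigma=\E[\omega z_1z_2^\top]$. Each $z_v$ is Gaussian and independent of $\ell_v$. So Cauchy--Schwarz gives $\|\E[\omega z_vz_v^\top]\|\le1+o(1)$, and hence $\|\Sigma\|\le1+o(1)$.

Let $H_k$ be the normalized Hermite tensors, for which $\E\langle T,H_k\rangle^2\le|T|^2$. Expand
\[
f_2=g_2+\phi(\ell_2)\,e_2\cdot z_2+\sum\nolimits_{k\ge2}c_k(\ell_2)\langle e_2^{\otimes k},H_k(z_2)\rangle,\qquad|c_k|\le1 .
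\]
The terms with $k>k_0$ sum to $o(1)$ in $L^2$, because the threshold functions are totally bounded in Gaussian $L^2$.

Multiply by $z_1$ and take expectations. We use $\E[z_1f_1]=Je_1$, $\E[z_1g_1]=0$, and $|\E[z_1h]|^2\le\E h^2$ for every scalar random variable $h$. This gives
\[
e_1=\Sigma e_2+\sum\nolimits_{k=2}^{k_0}M_{1,k}(e_2^{\otimes k})+o(1),\qquad
M_{1,k}(T)=J^{-1}\E[z_1c_k(\ell_2)\langle T,H_k(z_2)\rangle],
\]
with $\|M_{1,k}\|\le2/\epsilon$. The same argument gives an equation for $e_2$ with linear part $\Sigma^\top$. None of these maps involves $e_1$ or $e_2$. We replace them by estimates from $d^C$ unlabeled examples.

\emph{Directions that do not contract.} Let $U_1$ and $U_2$ be spanned by the left and right singular vectors of $\Sigma$ with singular value above $1-\gamma$. For each unit $u_1\in U_1$ there is a unit $u_2\in U_2$ with $u_1^\top\Sigma u_2\ge1-\gamma$. Then
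\[
\E[\omega(u_1\cdot z_1-u_2\cdot z_2)^2]\le3\gamma .
\]
We claim that the halfspaces $S_v(u_v)=\{\ell_v+u_v\cdot z_v\ge0\}$ have contention at most $\beta$.

Outside an event of probability $2\eta/\xi^2$ we have $|g_1-g_2|\le\xi^2/2$, and we restrict attention to this case. Since $\Pr(S_v(u_v)\mid\ell_v)=g_v$, contention with $g_1<\xi$ has probability at most $\xi+2\xi$. The same holds for $g_1>1-\xi$. For the other values of $g_1$ we have $\omega\ge\xi/2$ and $|\ell_1-\ell_2|\le2\xi$. There, contention requires $|\ell_1+u_1\cdot z_1|\le3\xi$ or $|u_1\cdot z_1-u_2\cdot z_2|>\xi$. These contribute at most $3\xi$ and $6\gamma/\xi^3=\xi$. For $\eta\le\xi^3$ the total is at most $12\xi=\beta$, as claimed.

If $u_1\cdot u_1'\le\frac12$, the indicators of $S_1(u_1)$ and $S_1(u_1')$ have covariance at most $\frac12g_1(1-g_1)$ given $\ell_1$. So these two sets differ with probability at least $\E g_1(1-g_1)\ge\epsilon$. If $U_1\ne\{0\}$, its unit sphere contains $e^{c\dim U_1}$ vectors with pairwise inner products at most $\frac12$. Definition~\ref{d:N} now gives $\dim U_1=\dim U_2\le C\log(2N)$.

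\emph{Conclusion.} If $|\Pi_{U_v}e_v|\ge\eta'$ for some $v$, then $U_v$ is the required subspace. Otherwise, delete from $\Sigma$ its singular values above $1-\gamma$. This changes the two equations by at most $2\eta'=\tau_0/2$, so (\ref{e:fixed}) holds. We apply Lemma~\ref{l:fixed} and project its output to $V_v^\perp$. The algorithm chooses among these three options at random.
\end{proof}

\subsection{Proof of Theorem~\ref{t:general}}
\begin{table}[h]
\caption{Multi-view learning with Gaussian views}\label{tab:main}
\centering
\begin{tabular}{p{15cm}}
\hline
\textbf{Search:} Start from $V_1=V_2=\{0\}$. For a bounded number of rounds, on every branch:\\
\quad 1. Run Table~\ref{tab:refine} in global mode. Keep its recorded pairs and branch over its nodes.\\
\quad 2. Branch over a finite net of affine functions $\ell_v$ on $V_v$, and over $d^C$ runs of Lemma~\ref{l:stall}. Drop runs that exceed the time or dimension bound of that lemma.\\
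\quad 3. Add a unit vector of $U$ to $V_v$. In version (a), branch over a $\frac12$-net of the sphere of $U$. In version (b), normalize the average of $y\,\Pi_Ux_v$ over $C\log(2N)$ fresh labeled examples, shared by all branches of the round.\\
\textbf{Prune:} Repeat the search $O(\log\frac2\delta)$ times. Among the recorded pairs with estimated contention at most $\beta/2$, keep a maximal family whose first members have estimated distances at least $2\epsilon$.\\
\textbf{Output:} The first member with the least error on a fresh labeled sample.\\
\hline
\end{tabular}
\end{table}

\begin{proof}
Choose $\tau$ in Lemma~\ref{l:refine} and $\mu_0$ small in terms of $\epsilon,\beta,\eta,\eta'$. We show that, with probability at least $\frac12$, one search records a pair with
\begin{equation}\label{e:good}
\Pr(S_1\Delta S_1^*)\le6\epsilon,\qquad\Pr(S_1\oplus S_2)\le\beta/4 .
\end{equation}
In each round, follow a stable node. Put $g_v=\E[F_v\mid\Pi_{V_v}x_v]$. Since $q_v\cdot x_v$ is independent of $\Pi_{V_v}x_v$, we have $|g_v-G_v|\le1/m\le\tau$. By (\ref{e:agree}), $\E|g_1-g_2|\le\mu_0+4\tau$.

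\textbf{Case 1:} $\E g_1(1-g_1)\le2\epsilon$. The average of $\Pr(S_{1,i}\Delta S_1^*)$ over $i$ equals
\[
\E|F_1-G_1|\le2\E g_1(1-g_1)+\tau\le4\epsilon+\tau .
\]
By Markov's inequality, fewer than $3/4$ of the $m$ recorded approximations violate the first bound in (\ref{e:good}). By (\ref{e:agree}), fewer than $1/4$ violate the second. So one of them satisfies both.

\textbf{Case 2:} $\E g_1(1-g_1)>2\epsilon$. Then $\E g_v(1-g_v)\ge\epsilon$ for both views. This quantity is at most $C|q_v|$ by Lemma~\ref{l:plane}(a), and at most $\Phi(-|t_v|)$. So $|q_v|\ge c\epsilon$, and $g_v=\Phi(\ell_v)$, where $\ell_v=(p_v\cdot x_v-t_v)/|q_v|$ has bounded coefficients. Moreover $F_v=\I(\ell_v+e_v\cdot z_v\ge0)$ with $e_v=q_v/|q_v|$.

Replacing $\ell_v$ by the nearest member of a fine enough net changes $g_v$ and $F_v$ by at most $\tau$ in $L^1$. The hypotheses of Lemma~\ref{l:stall} then hold. So, with probability as close to $1$ as we wish, some run returns $U$ with $|\Pi_Ue_v|\ge\eta'$. Follow the first such run.

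Step 3 gives a unit vector $u\in U$ with $u\cdot e_v\ge\eta'/2$. In version (a) this is immediate. In version (b), $\E[y\,\Pi_Ux_v]$ is within $\sqrt{\mu_0}$ of $J_v\Pi_Ue_v$, where $J_v=\E\phi(\ell_v)\ge\epsilon/2$. An average of $n$ examples has mean squared error at most $\dim U/n$. So for $n=C\log(2N)$ the average is within $J_v\eta'/3$ of $J_v\Pi_Ue_v$ with probability close to $1$, which suffices. The branch we follow was chosen before these examples were drawn, so no union bound over branches is needed.

Adding $u$ lowers $|q_v|^2$ by at least $(c\epsilon\eta'/2)^2$. Hence Case 1 is reached within a bounded number of rounds, which proves (\ref{e:good}). A round multiplies the number of branches by at most $(dN)^C$ in version (a) and $d^C$ in version (b).

In the pruning step we estimate contention within $\beta/4$ and distances within $\epsilon/2$. By Definition~\ref{d:N}, at most $N$ pairs remain. By (\ref{e:good}) and maximality, one of their first members is within $9\epsilon$ of $S_1^*$. Finally, $O(\epsilon^{-2}\log(2N/\delta))$ labels select a member within $\epsilon$ of the best.
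\end{proof}

Theorem~\ref{t:general}(b) attains the label bound of Definition~\ref{d:N} in polynomial time, for every joint law of two Gaussian views. In version (a), the search and the pruning use no labels at all.

\section{Multi-view Learning with $\alpha$-Expansion}
The exponent in Theorem~\ref{t:general} depends on $\epsilon$. Under expansion we can remove this dependence, because a constant accuracy can be improved to any accuracy without labels.

\begin{lemma}\label{l:local}
Fix $\alpha,\kappa,b$. Let $\mathcal D$ be $(\alpha,\mu)$-expanding, with $\kappa$-regular views and $b$-balanced targets. There is $\theta_0>0$ such that, from any pair within parameter distance $\theta_0$ of the targets, one can compute halfspaces with $\Pr(S_v\Delta S_v^*)\le4\mu/\alpha+\epsilon$ for both $v$. The computation uses no labels, does not need $\mu$, takes time $d^C\epsilon^{-3}\log\frac2\delta$, and succeeds with probability $1-\delta$.
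\end{lemma}
\begin{proof}
Let $C_2\ge1$ be the constant of Lemma~\ref{l:plane}(b) for balance $b/2$, and put $\tau=\alpha/24C_2$. Go through the scales $\theta=\theta_0,\theta_0/2,\dots$, ending with the first one that is at most $\epsilon$. At each scale, run Table~\ref{tab:refine} in local mode from the current pair. Estimate the contention of the recorded pairs within $\tau\theta$, and move to the best one.

The total parameter movement is at most $2C_1\theta_0\log m$. For small $\theta_0$, all iterates therefore differ from the targets with probability less than $b/2$. They are $b/2$-balanced, and for them the minimum in (\ref{e:exp}) is attained at the targets.

Suppose the current pair is within parameter distance $\theta$ of the targets. By Lemma~\ref{l:refine} and (\ref{e:agree}), the next pair has contention at most $\mu+6\tau\theta$. By (\ref{e:exp}) and Lemma~\ref{l:plane}(b), its parameter distance is at most
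\[
C_2(2\mu+6\tau\theta)/\alpha=2C_2\mu/\alpha+\theta/4 .
\]
This is at most $\theta/2$ whenever $\theta\ge8C_2\mu/\alpha$. So the supposition holds at some scale with $\theta\le\epsilon$ or $\theta<8C_2\mu/\alpha$. The pair produced at that scale has contention at most $3\mu+\alpha\epsilon/4$.

Estimate the contention of all iterates within $\alpha\epsilon/4$ and return the best. Its contention is at most $3\mu+\alpha\epsilon$, and (\ref{e:exp}) gives the claim.
\end{proof}

Labels are still needed to tell the targets from their complements. All we assume about them is
\begin{equation}\label{e:label}
\Cov(y,F_1)\ge\nu>0 .
\end{equation}
This covers Tsybakov noise of every exponent. Indeed, let $\varphi=\Pr(y=1\mid x_1)$, let $S_1^*$ be the Bayes classifier, and suppose $\Pr(|\varphi-\frac12|\le t)\le C_0t^\lambda$ for $0<t\le\frac12$. If $S_1^*$ is $b$-balanced, then $\Cov(y,F_1)\ge b\,\E|\varphi-\frac12|\ge\frac b2(2C_0)^{-1/\lambda}$.

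\subsection{The Situation Where the Views Are Gaussian}
\begin{theorem}\label{t:gauss}
For all $\alpha,b,\nu>0$ there are $\mu_0>0$ and $C$ such that the following holds. Let $\mathcal D$ be $(\alpha,\mu)$-expanding with $\mu\le\mu_0$, with Gaussian views, $b$-balanced targets and labels satisfying (\ref{e:label}). Then in time $d^C\epsilon^{-3}\log\frac2\delta$, with $O(\nu^{-2}\log\frac2\delta)$ labels, one finds halfspaces that with probability at least $1-\delta$ satisfy
\begin{equation}\label{e:final}
R(S_v)-R(S_v^*)\le\Pr(S_v\Delta S_v^*)\le4\mu/\alpha+\epsilon\qquad(v=1,2).
\end{equation}
\end{theorem}
\begin{proof}
Fix a small constant $\epsilon_0<b/100$, put $\beta=\alpha\epsilon_0/8$, and take $\mu_0\le\beta$ small enough for Theorem~\ref{t:general}. By (\ref{e:exp}), every pair with contention at most $\beta$ is within $\epsilon_0/4$ of a member of $\mathcal T$. Hence $N(\beta,\epsilon_0)\le4$.

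Run the search of Table~\ref{tab:main} in version (a), with $N=4$, $O(\log\frac2\delta)$ times. Some recorded pair satisfies (\ref{e:good}) with $\epsilon_0$ in place of $\epsilon$. Unlabeled data therefore identify a recorded pair with contention at most $\beta$ and a $b/2$-balanced first member. This pair is within $\epsilon_0/4$ of the targets or of their complements. For small $\epsilon_0$, Lemma~\ref{l:plane}(b) bounds the parameter distance by $\theta_0$.

The hypotheses of Lemma~\ref{l:local} are unchanged by complementing the targets. So that lemma gives (\ref{e:final}) for the output or for its complement. We may assume $4\mu_0/\alpha+\epsilon\le\nu/2$. Then $\Cov(y,\I(x_1\in S_1))$ is at least $\nu/2$ in the first case and at most $-\nu/2$ in the second. We determine its sign from $O(\nu^{-2}\log\frac2\delta)$ labels.
\end{proof}

When the two optimal classifiers coincide and $\mu=0$, Theorem~\ref{t:gauss} gives the saving sought in \cite{WZ} in a stronger form. The number of labels does not grow with $1/\epsilon$ or $d$, the algorithm is efficient, and nothing is assumed about its behavior. The labeled examples can even be drawn at random.

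\subsection{The Situation Where the Views Are Log-concave}
\begin{theorem}\label{t:logc}
For $\kappa$-regular views, Theorem~\ref{t:gauss} holds with $d^C\log\frac2\delta$ labels, where $\mu_0$ and $C$ also depend on $\kappa$. If instead we are given an efficiently computable classifier whose predictions satisfy (\ref{e:label}), no labels are needed.
\end{theorem}
\begin{proof}
The second claim follows from the first by using the predictions as labels. For the first, apply Lemma~\ref{l:few} to $E=\{y=1\}$ with $B=\R^d$ and accuracy $\nu/2$. By (\ref{e:label}), the resulting subspace has $|\Pi_Ww_1|>\eta$. Run Table~\ref{tab:refine} in global mode from $(W,\{0\})$ with a small $\tau\le b/4$, and consider a stable node. There $|p_1|>\eta$.

We claim that a constant fraction $c_1$ of the $S_{1,i}$ are $b/4$-balanced, where $c_1$ does not depend on $\tau$. Let $\mathcal I$ be the interval of those $s$ for which $\{p_1\cdot x_1+s\ge t_1\}$ is $b/4$-balanced. It has length at least $c\eta$, since the density of $p_1\cdot x_1$ is at most $C/\eta$. Suppose that less than a $b/4$ fraction of the $s_{1,i}$ lie in $\mathcal I$, as otherwise we are done.

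Taking $\psi=1$ in (\ref{e:stable}) gives $\E G_1\in[\frac{3b}4,1-\frac{3b}4]$. So at least a $b/4$ fraction of the $s_{1,i}$ lie on each side of $\mathcal I$. By Lemma~\ref{l:plane}(c), the density of $q_1\cdot x_1$ is then at least $c$ throughout $\mathcal I$. Thus $\mathcal I$ contains a fraction at least $c\eta-2/m$ of the quantiles, which proves the claim for small $\tau$.

By (\ref{e:agree}), some recorded pair has a $b/5$-balanced first member and contention at most $(\mu+4\tau)/c_1$. Unlabeled data identify one with a $b/6$-balanced first member and contention at most $(\mu+5\tau)/c_1$. For small $\mu_0$ and $\tau$, (\ref{e:exp}) and Lemma~\ref{l:plane}(b) place it within parameter distance $\theta_0$ of the targets or of their complements. We finish as in Theorem~\ref{t:gauss}.
\end{proof}

Here too, the number of labels is independent of $\epsilon$ for every Tsybakov exponent.

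\section{A Lower Bound on the Exponent}
A statistical query of tolerance $\tau$ submits a function of $(x_1,x_2)$ with values in $[-1,1]$ and receives its expectation within $\tau$.

\begin{theorem}\label{t:sq}
For every $C$ there is $\alpha>0$ such that, for large $d$, some family of $(\alpha,0)$-expanding distributions with Gaussian views, homogeneous targets and $y=F_1$ has the following property. Suppose an algorithm makes at most $2^{d^{1/4}}$ statistical queries of tolerance $d^{-C}$ and asks for the labels of at most $d^{1/4}$ points of its choice. Then on some member of the family, with suitable valid answers, it outputs a set with $\Pr(S_1\Delta S_1^*)\le\frac1{10}$ with probability only $o(1)$.
\end{theorem}
\begin{proof}
\emph{A planar law.} Fix an integer $k\ge8C$ and a small $\sigma>0$. For independent standard normal $g,h$, let $Q_0$ be the law of
\[
(z_1,z_2)=(g+\sigma h,\ g-\sigma h)/\sqrt{1+\sigma^2}.
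\]
Its correlation is $\rho=(1-\sigma^2)/(1+\sigma^2)$. We use $(g,h)$ as a second coordinate system on the plane. In it, $\partial_{z_1}\partial_{z_2}=\frac{1+\sigma^2}{4\sigma^2}\mathcal L$, where $\mathcal L=\sigma^2\partial_g^2-\partial_h^2$.

Let $Q_1$ be the law of $(z_1,\mathrm{sign}(z_1)|z_2|)$. It has standard normal marginals and is supported on $z_1z_2\ge0$, where $1\le dQ_1/dQ_0\le2$. For a polynomial $P$, central symmetry gives
\[
Q_1(P)-Q_0(P)=\tfrac12\E\Big[\I(z_1z_2<0)\int_{-|z_1|}^{|z_1|}\!\int_{-|z_2|}^{|z_2|}\partial_{z_1}\partial_{z_2}P\Big]=\int\mathcal LP\,d\Theta
\]
for a positive measure $\Theta$. The event here is $|g|<\sigma|h|$. On it, the rectangle has area at most $4\sigma^2h^2$, and both new coordinates of its points are at most $|h|$ in absolute value. So all moments of $\Theta$ of order at most $k$ in $(g,h)$ are $O_k(\sigma)$.

Fix smooth functions supported in the box $[1,2]\times[-1,1]$ that are dual to the monomials in $(g,h)$ of degree at most $k$. A combination $\Psi$ of them matches these moments of $\Theta$ and has $|\mathcal L\Psi|=O_k(\sigma)$. Define $Q=Q_1-\mathcal L\Psi\,dg\,dh$.

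Integration by parts shows that $Q$ and $Q_0$ have the same moments up to degree $k$. It also shows that $Q$ has standard normal marginals, since $\mathcal L$ annihilates functions of $z_1$ or $z_2$ alone. The box lies in the positive quadrant. For small $\sigma$, $Q$ is therefore a probability law supported on $z_1z_2\ge0$, where $\frac12\le dQ/dQ_0\le3$.

\emph{The family.} Let $\mathcal D_0$ be the jointly Gaussian law of two standard views with $\E x_1x_2^\top=\rho I$. For a unit vector $w$, define $\mathcal D_w$ by replacing the law $Q_0$ of $(w\cdot x_1,w\cdot x_2)$ with $Q$. Both targets have normal $w$.

Within a class, the planar law has a positive density on its quadrant, square integrable with respect to the product of its marginals. Its conditional expectation operator is thus compact. A maximal correlation of $1$ would be attained, which positivity excludes. Maximal correlation tensorizes \cite{Wit}, so the two views have maximal correlation $\rho_*<1$ within each class, independently of $d$.

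If $S_1$ has probability $p$ within a class, the contention within that class is therefore at least $(1-\rho_*)p(1-p)$. This gives (\ref{e:exp}) with $\alpha=(1-\rho_*)/3$, even for arbitrary sets.

\emph{Counting queries.} Choose $e^{c\sqrt d}$ unit vectors with pairwise $|w\cdot w'|\le d^{-1/4}$, and put $r_w=d\mathcal D_w/d\mathcal D_0-1$. In $L^2(\mathcal D_0)$ we have $\langle r_w,r_w\rangle\le3$. The Hermite expansion of $dQ/dQ_0-1$ in $(g,h)$ starts at degree $k+1$, so $|\langle r_w,r_{w'}\rangle|\le3d^{-(k+1)/4}$ for $w\neq w'$.

Suppose a query deviates from its value under $\mathcal D_0$ by more than $d^{-C}$, with the same sign, for $n$ of these vectors. Cauchy--Schwarz gives $n^2d^{-2C}\le3n+3n^2d^{-(k+1)/4}$, so $n\le6d^{2C}$.

Fix the algorithm's randomness, and answer with the value under $\mathcal D_0$ whenever this is valid. With such answers there are at most $2^{d^{1/4}}$ executions, one for each sequence of labels. The answers along all of them are valid for all but $12d^{2C}4^{d^{1/4}}$ vectors $w$. Each execution's output is within $\frac1{10}$ of at most one target. So the algorithm succeeds on an $o(1)$ fraction of the family. Averaging over its randomness proves the theorem.
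\end{proof}

Theorem~\ref{t:sq} shows that, for statistical query algorithms, the time in Theorem~\ref{t:gauss} cannot be improved to the form $f(\alpha)\,d^{O(1)}$.

\section{Conclusion}
For halfspaces with Gaussian views, efficient multi-view learning needs no form of independence. At fixed accuracy, a polynomial-time learner needs only logarithmically many noise-free labels in the number of compatible pairs. Under expansion with respect to halfspaces, a number of noisy labels independent of the accuracy and the dimension suffices.

The exponents in our running times are large, and we have not optimized them. Their correct growth with $1/\alpha$ remains open. So does the question of whether log-concave views can be handled without a weak predictor, since Lemma~\ref{l:stall} uses the independence of orthogonal Gaussian directions.

\end{document}
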